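\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.95in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{unnumbered}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Gaussian Fluctuations for Generalized Patterned Gaussian Matrices with Covariances Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Rajasekaran's central limit theorem in total variation for $\Tr(X^p)$, where $X$ is an $n\times n$ generalized Toeplitz, circulant, symmetric circulant, reverse circulant, or Hankel matrix, and $p$ is even in the last two cases. The entries are centered and jointly Gaussian with bounded variances. Entries in different classes of the pattern are independent, and covariances within a class are bounded below by a positive constant. The original proof uses a second order Poincar\'e inequality, matrix concentration, and Gaussian concentration. We replace all three by one count of quadruples of closed walks, which serves for the five models at once. For fixed $p$ the argument also gives the rate $O(n^{-1/2})$, with no logarithmic factor.
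\end{abstract}

\section{Introduction}

A linear eigenvalue statistic of an $n\times n$ random matrix $X$ is a sum
\[
\sum_{i=1}^n f(\lambda_i)=\Tr f(X)
\]
over its eigenvalues. In this paper the test function $f$ is a polynomial, and $X$ is a patterned Gaussian matrix with correlated entries.

For Gaussian Toeplitz matrices, Chatterjee \cite{Cha} proved that traces of powers are asymptotically normal in total variation, as an application of his second order Poincar\'e inequality. Adhikari and Saha \cite{AS} carried his method over to circulant-type and Hankel matrices. For non-Gaussian entries, convergence in distribution has been studied by the method of moments; see Liu, Sun, and Wang \cite{LSW} for Toeplitz and related matrices, and Kumar, Maurya, and Saha \cite{KMS} for general symmetric patterns. These patterned models are built by repeating independent random variables. Rajasekaran \cite{Raj} replaced repetition by correlation, as follows.

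\begin{definition}
A \emph{generalized Gaussian Toeplitz matrix} is a real symmetric random matrix with centered, jointly Gaussian entries, such that $X_{ij}$ and $X_{kl}$ are independent whenever $|i-j|\neq|k-l|$.
\end{definition}

We call $L(i,j)=|i-j|$ the \emph{label} of the position $(i,j)$. The other four models come from other labelings, listed in Section~\ref{sec:models}. Write $[n]=\{1,\dots,n\}$, and for positions $e,e'\in[n]^2$ put
\[
\Sigma(e,e')=\E(X_eX_{e'}).
\]
Throughout, $Z$ is a standard normal variable, and $d_{TV}(U,Z)=\sup_A|\P(U\in A)-\P(Z\in A)|$, with $A$ ranging over Borel sets. We prove the main theorem of \cite{Raj} (Theorem 1.2 there) in the following quantitative form.

\begin{theorem}\label{thm:main}
Let $X$ be an $n\times n$ generalized Gaussian Toeplitz, circulant, symmetric circulant, reverse circulant, or Hankel matrix. Suppose that every entry has variance at most $M$, and that $\Sigma(e,e')\geq\gamma>0$ whenever $L(e)=L(e')$. Let $p$ be a positive integer, even in the reverse circulant and Hankel cases, and let $W_n=\Tr(X^p)$. Then
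\[
d_{TV}\left(\frac{W_n-\E W_n}{\sqrt{\Var W_n}},\,Z\right)\leq\frac{p\,(64pM/\gamma)^p}{\sqrt n}.
\]
In particular, if $p$, $M$, and $\gamma$ are fixed, the standardized trace converges to $N(0,1)$ in total variation as $n\to\infty$.
\end{theorem}

\begin{remark}
In \cite{Raj} the matrix is multiplied by $n^{-1/2}$. This factor cancels when $W_n$ is standardized, so we omit it. The lower bound on the variances assumed there is the case $e=e'$ of our hypothesis.
\end{remark}

\begin{remark}
For fixed $p$, the rate obtained in \cite{Raj} is $O((\log n)^p/\sqrt n)$. That paper also has a second theorem, on covariances that tend to zero, which we do not consider.
\end{remark}

The proof in \cite{Raj} starts from Chatterjee's inequality, and therefore needs moments of the operator norm of $X$. To get them, it writes $X$ as a matrix Gaussian series, applies the matrix Khintchine inequality (after a dilation when $X$ is not symmetric), and then uses concentration of measure. Both this step and the lower bound on $\Var W_n$ are adapted to each model in turn.

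Our proof estimates no matrix norm. The first step of Stein's method reduces the theorem to bounding the variance of an explicit polynomial in Gaussian variables, and we expand that variance directly by Wick's theorem. Each term counts quadruples of closed walks that are linked in a chain. A closed walk is essentially determined by one vertex and all but one of its labels, so the walks can be recovered one after another along the chain. This gives the required bound. For the lower bound on $\Var W_n$ we keep a single Wick pairing and translate a walk.

The ingredients have precedents. The reduction by Stein's method \cite{Ste} is the starting point of \cite{Cha} (see Lemma 1.1 there, and also \cite{NP1}); we include its short proof. Nourdin and Peccati \cite{NP2} combined bounds of this kind with combinatorial estimates to study traces of matrices with i.i.d.\ entries. Our count is a variant of the counts of quadruples of circuits by Bryc, Dembo, and Jiang \cite{BDJ}, Hammond and Miller \cite{HM}, and Bose and Sen \cite{BS}, which were extended to any number of circuits in \cite{KMS}. Bounding $\Var W_n$ from below by discarding nonnegative terms is an idea used in \cite{Cha,AS,Raj}. What we add is the observation that one such count, applied directly to Stein's bound, proves the whole theorem.

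Section~\ref{sec:first} contains the reduction and the lower bound on the variance. Section~\ref{sec:count} contains the count and finishes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:other} treats growing powers and polynomials with nonnegative coefficients. Section~\ref{sec:cond} shows by an example that the lower bound on the covariances cannot simply be dropped.

\subsection{Definitions of the Five Matrix Models}\label{sec:models}

\begin{definition}
In each model, $X$ has real, centered, jointly Gaussian entries, and $\Sigma(e,e')=0$ whenever $L(e)\neq L(e')$. The labelings are:
\begin{center}
\begin{tabular}{ll}
Model & $L(i,j)$\\ \hline
Toeplitz & $|i-j|$\\
circulant & $(j-i)\bmod n$\\
symmetric circulant & $\min(|i-j|,\,n-|i-j|)$\\
reverse circulant & $(i+j)\bmod n$\\
Hankel & $i+j$
\end{tabular}
\end{center}
The Toeplitz and symmetric circulant matrices are also required to be symmetric, but we never use this.
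\end{definition}

These are the models of \cite{Raj}, where the entries with a given label are collected in a vector $\mathbf X_k$ with covariances $c_k(i,j)$. All five labelings have the following property, whose second half is a case of Property B of \cite{BS}:
\begin{equation}\label{eq:B}
\text{there are at most $2n$ labels, and each occurs at most twice in any row or column.}
\end{equation}
Under the hypotheses of Theorem~\ref{thm:main} we also have $0\leq\Sigma(e,e')\leq M$ for all $e,e'$, the upper bound by the Cauchy--Schwarz inequality.

\section{Outline of the Proof and a Lower Bound on the Variance}\label{sec:first}

We use two standard facts about a centered Gaussian vector $\xi$ with a possibly singular covariance matrix $\Sigma$. The first is integration by parts: $\E[\xi\, g(\xi)]=\Sigma\,\E\nabla g(\xi)$ for any $C^1$ function $g$ whose gradient has polynomial growth. The second follows from it by induction.

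\begin{unnumbered}[Wick]
The moment $\E(\xi_1\cdots\xi_k)$ equals $\sum_\pi\prod_{\{a,b\}\in\pi}\E(\xi_a\xi_b)$, where $\pi$ runs over the pairings of $[k]$.
\end{unnumbered}

Consequently, for disjoint index sets $A$ and $B$,
\begin{equation}\label{eq:wick}
\Cov\Big(\prod_{a\in A}\xi_a,\ \prod_{b\in B}\xi_b\Big)=\sum_{\pi}\prod_{\{a,b\}\in\pi}\E(\xi_a\xi_b),
\end{equation}
where now $\pi$ runs over the pairings of $A\cup B$ in which some pair joins $A$ to $B$.

The next proposition is the known reduction mentioned in the introduction.

\begin{proposition}\label{prop:stein}
Let $X$ be a centered Gaussian vector with covariance matrix $\Sigma$, and let $X'$ be an independent copy. Let $F$ be a real polynomial with $\sigma^2=\Var F(X)>0$, and put $U=(F(X)-\E F(X))/\sigma$. For $0\leq\theta\leq\pi/2$ define
\[
Y=Y(\theta)=X\cos\theta+X'\sin\theta,\qquad T_\theta=\langle\nabla F(X),\Sigma\nabla F(Y)\rangle .
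\]
Then
\[
d_{TV}(U,Z)\leq\frac{2}{\sigma^2}\sup_\theta\sqrt{\Var T_\theta}.
\]
\end{proposition}

\begin{proof}
Let $\dot Y=-X\sin\theta+X'\cos\theta$. For each $\theta$, the vectors $Y$ and $\dot Y$ are independent copies of $X$, and $X=Y\cos\theta-\dot Y\sin\theta$. If $\varphi$ is $C^1$ with bounded derivative, then
\begin{align}
\E[U\varphi(U)]=\frac1\sigma\,\E\big[(F(X)-F(X'))\varphi(U)\big]
&=-\frac1\sigma\int_0^{\pi/2}\E\big[\langle\nabla F(Y),\dot Y\rangle\varphi(U)\big]\,d\theta\nonumber\\
&=\frac1{\sigma^2}\int_0^{\pi/2}\E[\varphi'(U)T_\theta]\sin\theta\,d\theta. \label{eq:ibp}
\end{align}
The last step is integration by parts in $\dot Y$ with $Y$ held fixed. The choice $\varphi(x)=x$ gives $\int_0^{\pi/2}\E (T_\theta)\sin\theta\,d\theta=\sigma^2$.

Now let $h:\R\to[0,1]$ be continuous, put $\bar h=h-\E h(Z)$, and take
\[
\varphi(x)=e^{x^2/2}\int_{-\infty}^x\bar h(y)e^{-y^2/2}\,dy=-e^{x^2/2}\int_x^{\infty}\bar h(y)e^{-y^2/2}\,dy.
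\]
Then $\varphi'(x)-x\varphi(x)=\bar h(x)$ and $|x\varphi(x)|\leq e^{x^2/2}\int_{|x|}^\infty ye^{-y^2/2}\,dy=1$, so $|\varphi'|\leq2$. By \eqref{eq:ibp},
\[
|\E\bar h(U)|=\big|\E[\varphi'(U)-U\varphi(U)]\big|
=\frac1{\sigma^2}\left|\int_0^{\pi/2}\E\big[\varphi'(U)(\E T_\theta-T_\theta)\big]\sin\theta\,d\theta\right|
\leq\frac2{\sigma^2}\sup_\theta\sqrt{\Var T_\theta}.
\]
By regularity of Borel measures, the supremum of the left side over such $h$ is $d_{TV}(U,Z)$.
\end{proof}

We apply this with $X$ viewed as a vector in $\R^{n^2}$ and $F(x)=\Tr(x^p)$ viewed as a polynomial in $n^2$ free variables. Any equalities between entries of $X$ are recorded in $\Sigma$. A \emph{closed walk} of length $p$ is a sequence $w=(w_1,\dots,w_p)\in[n]^p$. Its \emph{edges} are the positions $e_s(w)=(w_s,w_{s+1})$ for $s\in[p]$, where $w_{p+1}=w_1$. Thus
\[
F(x)=\sum_w\prod_{s=1}^p x_{e_s(w)}.
\]
We need a lower bound on $\sigma^2=\Var W_n$ and an upper bound on $\Var T_\theta$. Here is the first. It is the only step that uses $\gamma$ or the parity of $p$.

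\begin{lemma}\label{lem:var}
Under the hypotheses of Theorem~\ref{thm:main}, $\Var W_n\geq\gamma^p(n/2)^{p+1}$.
\end{lemma}

\begin{proof}
Expand $\Var W_n$ as a sum over pairs of closed walks $u,v$ and apply \eqref{eq:wick}. All terms are nonnegative, so we may keep only the pairing that matches the $s$th edge of $u$ with the $s$th edge of $v$ for each $s$. This gives
\[
\Var W_n\geq\gamma^p\,\#\{(u,v):L(e_s(u))=L(e_s(v))\text{ for all }s\}.
\]
Let $r=\lceil n/2\rceil$, and take any $w\in[r]^p$ and $d\in\{0,\dots,r-1\}$. In the first three models $L(i,j)$ depends only on $j-i$; we let $u=w$ and obtain $v$ by adding $d$ to every coordinate of $w$. In the last two, $L(i,j)$ depends only on $i+j$ and $p$ is even; we obtain $u$ by adding $d$ to the odd-numbered coordinates of $w$, and $v$ by adding $d$ to the even-numbered ones.

In either case $u$ and $v$ lie in $[n]^p$ and have the same sequence of labels. The $r^{p+1}$ pairs so obtained are distinct, because $w_s=\min(u_s,v_s)$ and $d=|u_1-v_1|$.
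\end{proof}

\section{Bounding the Variance of $T_\theta$ by Counting Closed Walks}\label{sec:count}

\begin{theorem}\label{thm:T}
Let $X$ belong to any of the five models, with all variances at most $M$, and let $F(x)=\Tr(x^p)$ with $p\geq1$. Then for every $\theta$,
\[
\Var T_\theta\leq p^4(32p)^{2p-2}M^{2p}\,n^{2p+1}.
\]
\end{theorem}

The proof involves four closed walks $w^1,\dots,w^4$ of length $p$. We let $(a,s)\in[4]\times[p]$ stand for the $s$th edge of $w^a$. A pairing of $[4]\times[p]$ \emph{contains a chain} if, for some ordering of the four walks, one pair joins the first walk to the second, one joins the second to the third, and one joins the third to the fourth.

\begin{lemma}\label{lem:count}
Fix a pairing of $[4]\times[p]$ that contains a chain. The number of quadruples of closed walks in which paired edges have equal labels is at most $64^{p-1}n^{2p+1}$.
\end{lemma}

\begin{proof}
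At most $2^{p-1}$ closed walks $w$ have a prescribed first vertex and prescribed labels on all edges but the $s$th. Indeed, from $w_1$ we can move forward to find $w_2,\dots,w_s$ and backward to find $w_p,\dots,w_{s+1}$, and by \eqref{eq:B} there are at most two options at each step.

The pairing has $2p$ pairs, three of which form the chain. Choose the first vertices of the four walks, and a label for each of the other $2p-3$ pairs. This can be done in at most $n^4(2n)^{2p-3}$ ways. Now choose the walks in the order of the chain. The first walk has just one edge whose label is unknown, so there are at most $2^{p-1}$ choices for it. This choice fixes the label of the first pair of the chain, which leaves the second walk with just one unknown label. In the same way, the second walk leaves the third with one unknown label, and the third leaves the fourth with none. The total is at most
\[
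n^4(2n)^{2p-3}\,2^{4(p-1)}\leq64^{p-1}n^{2p+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
If $p=1$ then $T_\theta$ is constant, so let $p\geq2$. Write $x[w]=\prod_{s<p}x_{e_s(w)}$ for the product along all edges of $w$ but the last. By cyclic symmetry, $\partial F/\partial x_e=p\sum_{w:\,e_p(w)=e}x[w]$. Hence
\[
T_\theta=p^2\sum_{u,v}\Sigma(e_p(u),e_p(v))\,X[u]\,Y[v],
\]
and
\[
\Var T_\theta=p^4\sum_{w^1,\dots,w^4}\Sigma(e_p(w^1),e_p(w^2))\,\Sigma(e_p(w^3),e_p(w^4))\,\Cov\big(X[w^1]Y[w^2],\,X[w^3]Y[w^4]\big).
\]
Expand the covariance by \eqref{eq:wick}. This gives a sum over at most $(4p)^{2p-2}$ pairings of $[4]\times[p-1]$, each having a pair that joins one of $w^1,w^2$ to one of $w^3,w^4$. To account for the two factors of $\Sigma$ in front, add the pairs $\{(1,p),(2,p)\}$ and $\{(3,p),(4,p)\}$. Together with the joining pair, they form a chain.

Each term is now a product of $2p$ factors, one for each pair. Since $\E(X_eX_{e'})=\E(Y_eY_{e'})=\Sigma(e,e')$ and $\E(X_eY_{e'})=\Sigma(e,e')\cos\theta$, this product is at most $M^{2p}$ in absolute value, and it vanishes unless paired edges have equal labels. Lemma~\ref{lem:count} therefore gives
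\[
\Var T_\theta\leq p^4\cdot(4p)^{2p-2}\cdot M^{2p}\cdot64^{p-1}n^{2p+1},
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:stein}, Lemma~\ref{lem:var}, and Theorem~\ref{thm:T}, the distance is at most
\[
\frac{2p^2(32p)^{p-1}M^p\,n^{p+1/2}}{\gamma^p(n/2)^{p+1}}=\frac{p\,(64pM/\gamma)^p}{8\sqrt n}.\qedhere
\]
\end{proof}

\section{Fluctuations for Other Test Functions}\label{sec:other}

Remark 1.4 of \cite{Raj}, following \cite{Cha}, notes extensions to powers $p=o(\log n/\log\log n)$ and to polynomials with nonnegative coefficients. The argument above gives such extensions as well. In this section $X$ satisfies the hypotheses of Theorem~\ref{thm:main}, with $M$ and $\gamma$ independent of $n$.

\begin{corollary}
The convergence in Theorem~\ref{thm:main} still holds if $p$ depends on $n$, obeys the same parity condition, and satisfies $p\leq c\log n/\log\log n$ for some fixed $c<1/2$ and all large $n$.
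\end{corollary}

\begin{proof}
The logarithm of the bound in Theorem~\ref{thm:main} is $p\log p+O(p)-\frac12\log n\leq(c-\frac12+o(1))\log n$.
\end{proof}

\begin{corollary}
Let $f(x)=\sum_p a_px^p$ be a fixed polynomial with nonnegative coefficients. Suppose that $a_k>0$ for some $k\geq1$, with $k$ even in the reverse circulant and Hankel cases. Then the total variation distance between the standardization of $\Tr f(n^{-1/2}X)$ and $Z$ is $O(n^{-1/2})$.
\end{corollary}

\begin{proof}
Let $F_p(x)=\Tr(x^p)$, and apply Proposition~\ref{prop:stein} to $F=\sum_pa_pn^{-p/2}F_p$. By \eqref{eq:wick}, the variables $F_p(X)$ have nonnegative covariances. Hence Lemma~\ref{lem:var} gives $\sigma^2\geq a_k^2\gamma^k2^{-k-1}n$. Next,
\[
T_\theta=\sum_{p,q\geq1}a_pa_qn^{-(p+q)/2}\,T_\theta^{p,q},\qquad T^{p,q}_\theta=\langle\nabla F_p(X),\Sigma\nabla F_q(Y)\rangle.
\]
The term $T^{1,1}_\theta$ is constant. For the others, expand $\Var T_\theta^{p,q}$ as in the proof of Theorem~\ref{thm:T}. The four walks now have lengths $p,q,p,q$, and each pairing has $p+q$ pairs and contains a chain. The proof of Lemma~\ref{lem:count} does not need the lengths to be equal, and it gives at most $n^4(2n)^{p+q-3}2^{2p+2q-4}$ quadruples. Thus $\Var T^{p,q}_\theta=O(n^{p+q+1})$. By the triangle inequality in $L^2$, $\sqrt{\Var T_\theta}=O(\sqrt n)$ uniformly in $\theta$, and the claim follows.
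\end{proof}

\section{The Condition on the Covariances}\label{sec:cond}

Theorem~\ref{thm:T} needs no lower bound on the covariances, and one may ask whether Theorem~\ref{thm:main} does. Conjecture 6.1 of \cite{Raj} proposes that, for standard Gaussian entries, the central limit theorem holds with arbitrary correlations among entries of equal label. The following example shows that some condition is needed, even when all covariances are nonnegative.

\begin{example}
Let $g$ and $X_{ij}$, $i<j$, be independent standard normal variables. Set $X_{ji}=X_{ij}$, and $X_{ii}=g$ for every $i$. This is a generalized Gaussian Toeplitz matrix. For $p=2$,
\[
\frac{W_n-\E W_n}{n}=g^2-1+\frac2n\sum_{i<j}(X_{ij}^2-1).
\]
The last term is independent of $g$, has variance $4(n-1)/n$, and tends in distribution to $N(0,4)$ by the classical central limit theorem. So the standardized trace tends in distribution to $(g^2-1+2Z)/\sqrt6$, with $Z$ independent of $g$. This limit is centered and has third moment $8/6^{3/2}\neq0$, so it is not normal.
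\end{example}

\end{document}
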